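\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Iub}{I_{\rm UB}}

\begin{document}
\title{Conventional Codebooks for Scalar Channels with Fading and Side Information: \\ Gaps to the Maximum GMI and to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conventional codebooks with power and phase control are compared with adaptive codewords for scalar memoryless channels with causal channel state information at the transmitter (CSIT) and possibly different information at the receiver (CSIR). The first comparison uses the generalized mutual information (GMI) of a Gaussian forward model, for jointly Gaussian adaptive symbols with fixed powers and a finite CSIT alphabet. Kramer's expression for the maximum GMI, assumed finite, is shown to be an upper bound that is tight exactly when a phase condition holds, and the true maximum is characterized. If the CSIR takes $n$ values, conventional codebooks attain at least a fraction $\kappa_n$ of the maximum. The constants $\kappa_n=1,8/9,64/75,\dots$ decrease to $\pi/4$, and each is best possible. The additive loss is below 0.243 bit. The second comparison permits all adaptive codewords and uses matched receivers. Consider fading with unit mean-square gain, unit-variance Gaussian noise, and average power $P$. Over all laws of the fading, CSIT and CSIR, the largest gap between capacity and the best rate of a conventional Gaussian codebook is $\log\log P-1-\gamma+o(1)$ nats as $P\to\infty$, where $\gamma$ is Euler's constant. Non-Gaussian conventional codebooks cannot reduce the leading term in the worst case. However, their gap vanishes if the fading has finite differential entropy given the CSIT and CSIR, and the fading number of such channels is derived.
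\end{abstract}

\section{Introduction}
\label{sec:intro}
Shannon showed that the capacity of a channel with causal channel state information at the transmitter (CSIT) is achieved by coding over functions of that information~\cite{Shannon58}. Each symbol $A$ of such an \emph{adaptive codeword} lists one channel input $A(s)$ for each value $s$ of the CSIT $S_T$. A much simpler design transmits
\begin{align}
  X=a(S_T)\,U \label{eq:conv}
\end{align}
where $U$ is a symbol of one \emph{conventional codebook} and the fixed complex function $a(\cdot)$ controls the power and phase. We ask how much rate this design can lose. The question is most difficult when the receiver's channel state information (CSIR) $S_R$ does not reveal the CSIT.

\subsection{Conventional Codebooks}
The design~\eqref{eq:conv} achieves the capacity of fading channels if the receiver knows the fading and the CSIT~\cite{GV97,CS99}, or if it knows the product of the fading and the transmit amplitude~\cite{CS99}. Erez and Zamir~\cite{EZ00} proved an analogous result for discrete modulo-additive channels, where it suffices to use the shifts of one function of the CSIT.

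Kramer~\cite{Kramer23} treated general scalar channels under two restrictions. The entries of $A$ are jointly circularly-symmetric complex Gaussian (CSCG), and the rate is the generalized mutual information (GMI) of an auxiliary model with additive white Gaussian noise (AWGN). Without CSIR, the design~\eqref{eq:conv} maximizes this GMI~\cite[Lemma~3]{Kramer23}. The extension to CSIR in~\cite[Thm.~1]{Kramer23} gives the maximum as
\begin{align}
  \Iub=\E{\log\left(1+\frac{\tilde P(S_R)}{\E{|Y|^2\,|\,S_R}-\tilde P(S_R)}\right)}
  \label{eq:kramer}
\end{align}
where $\tilde P(r)$ is the useful signal power when the transmit phases are optimized for the event $S_R=r$.

We strengthen this theorem in two ways. The first stays within its setting. The transmit phases cannot depend on $S_R$, so~\eqref{eq:kramer} is in general only an upper bound, although it is tight for the scalar fading models studied in~\cite{Kramer23}. We characterize the maximum GMI for finite CSIT alphabets and general CSIR. One bit of CSIR can make conventional codebooks suboptimal, and we find their exact worst-case fraction of the maximum for each size of the CSIR alphabet.

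The second removes both restrictions for fading channels with AWGN: we compare conventional codebooks with the capacity itself. Here the fading, CSIT and CSIR may have any joint law for which the mean-square gain is one.

\subsection{Related Bounds}
\subsubsection{Grothendieck Inequalities}
At low signal-to-noise ratio (SNR), the GMI is approximately a positive semi-definite quadratic form in unit vectors. Replacing the vectors by scalars is the subject of the little Grothendieck inequality, whose complex constant is $\pi/4$; see~\cite{Rietz74,SZY07,BKS}. Real versions that depend on the dimension appear in~\cite{BBT,BOV}. We borrow the randomized rounding, Rietz's correlation identity, and Grothendieck's spherical example from this literature. The new step is to treat the logarithmic objective at all SNRs.

\subsubsection{High SNR}
Without CSIT, and if the fading has finite differential entropy given the CSIR, Gaussian inputs give bounded rates~\cite{LS02}. Lapidoth and Moser~\cite{LM03} showed that the capacity is then $\log\log P+\chi+o(1)$, and they called $\chi$ the fading number. Moser~\cite{Moser14} included feedback and CSIT that is known to the receiver. We use the auxiliary output densities and log-uniform inputs of~\cite{LM03}. Our bounds permit CSIT that the receiver does not know, and the worst-case bound holds uniformly over discrete, continuous and singular fading laws.

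\subsection{Organization}
Sec.~\ref{sec:prelim} specifies the model and collects entropy bounds. Sec.~\ref{sec:gmi} studies the GMI for finite CSIT alphabets.
\begin{itemize}
\item Theorem~\ref{thm:gmi} gives the maximum GMI and the condition under which it equals~\eqref{eq:kramer}.
\item Theorem~\ref{thm:ratio} gives the sharp multiplicative loss of conventional codebooks and bounds their additive loss.
\end{itemize}
Sec.~\ref{sec:cap} studies the capacity of fading channels with AWGN.
\begin{itemize}
\item Theorem~\ref{thm:all} bounds the capacity from both sides at every SNR by one optimization over $a(\cdot)$.
\item Theorem~\ref{thm:chi} shows that conventional codebooks have a vanishing gap at high SNR if the fading has finite differential entropy given the CSIT and CSIR.
\item Theorem~\ref{thm:gap} determines the worst-case gap of conventional Gaussian codebooks up to $o(1)$.
\item Proposition~\ref{prop:any} shows that other conventional codebooks have the same leading term in the worst case.
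\end{itemize}
Sec.~\ref{sec:concl} gives conclusions, and Appendices~\ref{app:gmi}--\ref{app:chi} contain the remaining proofs.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation and Model}
Logarithms are natural, $\log^+x=\max(0,\log x)$, and $\gamma\approx0.5772$ is Euler's constant. Column vectors are underlined. Differential, discrete and binary entropies are written as $h(\cdot)$, $\mathsf H(\cdot)$ and $H_2(\cdot)$, respectively.

The channel is memoryless and the states have standard Borel alphabets $\set S_T$ and $\set S_R$. A \emph{policy} is a measurable map $a:\set S_T\to\mathbb C$. An \emph{adaptive symbol} $A$ is a jointly measurable random policy that is independent of the states and the noise. The input is $X=A(S_T)$, and $A-[X,S_T,S_R]-Y$ forms a Markov chain.

A \emph{fading channel with AWGN} has
\begin{align}
  Y=HX+Z,\qquad \E{|H|^2}=1 \label{eq:channel}
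\end{align}
where $(H,S_T,S_R)$, $A$ and $Z\sim\CN(0,1)$ are mutually independent. Its capacity for $P>0$ is~\cite{Shannon58,CS99}
\begin{align}
  C(P)=\sup_{A:\,\E{|X|^2}\le P} I(A;Y|S_R). \label{eq:cap}
\end{align}
The best rate of a conventional Gaussian codebook is
\begin{align}
  R(P)=\sup_{a:\,\E{|a(S_T)|^2}\le P} I(U;W_aU+Z\,|\,S_R) \label{eq:R}
\end{align}
where $W_a=H\,a(S_T)$ and $U\sim\CN(0,1)$ is independent of the states and noise.

\subsection{Entropy Bounds}
In the next two lemmas, $W$ is complex, $V$ is arbitrary, $Z\sim\CN(0,1)$ is independent of $(W,V)$, and $\ell=\E{\log(1+|W|^2)}$ is finite.

\begin{lemma}\label{lem:ent}
For every $c>0$ we have
\begin{align}
  h(W+Z)-h(Z)\le(1+c)\left[\ell+\log(1+1/c)\right]-1. \label{eq:ent}
\end{align}
In particular, the left-hand side is at most $2\ell+1$.
\end{lemma}
\begin{proof}
Bound the entropy of $Y=W+Z$ by its cross-entropy with the density $\pi^{-1}(1+|y|^2/c)^{-1-c}$. Then apply Jensen's inequality given $W$, using
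\begin{align*}
  \E{1+|Y|^2/c\,\big|\,W}\le(1+1/c)(1+|W|^2).
\end{align*}
The last claim follows with $c=1$.
\end{proof}

The following facts are standard; see~\cite{GSV05}. We include a proof because $W$ may have infinite variance.

\begin{lemma}\label{lem:awgn}
The function $i(t)=I(W;\sqrt t\,W+Z|V)$ is finite, non-decreasing and concave for $t>0$. Moreover, $i(t)-\log t$ is non-increasing.
\end{lemma}
\begin{proof}
Finiteness follows by Lemma~\ref{lem:ent}. Reducing $t$ degrades the channel, which gives monotonicity. Two observations with independent noise and gains $\sqrt t,\sqrt\delta$ are equivalent to one with gain $\sqrt{t+\delta}$. For an independent copy $Z'$ of $Z$, we thus have
\begin{align*}
 i(t+\delta)-i(t)=h\big(\sqrt\delta W+Z'\,\big|\,\sqrt tW+Z,V\big)-h(Z').
\end{align*}
This is non-increasing in $t$. Hence $i$ is midpoint concave, and it is concave because it is monotone. Finally, $i(t)-\log t=h(W+Z/\sqrt t\,|V)-h(Z)$, and adding independent noise cannot reduce entropy.
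\end{proof}

We need three more facts. First, if $\log|W|^2$ is integrable, then changing to the coordinates $(\log|W|^2,\arg W)$ gives
\begin{align}
  h(W)\le\log\pi+\E{\log|W|^2}+h\big(\log|W|^2\big) \label{eq:polar}
\end{align}
with equality for circularly-symmetric $W$. Second, let $d_K(v)$ be the distance of the real number $v$ to $[0,K]$. The cross-entropy with the density $e^{-d_K(v)/\lambda}/(K+2\lambda)$ gives, for real $V$, $K\ge0$ and $\lambda>0$,
\begin{align}
  h(V)\le\log(K+2\lambda)+\E{d_K(V)}/\lambda. \label{eq:box}
\end{align}
Third, if $\omega$ is continuous on $[0,1]$ and $\omega(0)=0$, then
\begin{align}
  \lim_{\Lambda\to\infty}\;\max_{0\le p\le1}\,[\omega(p)-p\Lambda]=0 \label{eq:penalty}
\end{align}
because the maximizing $p$ tends to zero.

\section{Generalized Mutual Information with CSIR}
\label{sec:gmi}
This section permits any scalar channel $p(y|x,s_T,s_R)$ with finite $\set S_T$. As in~\cite[Thm.~1]{Kramer23}, fix the powers $P(s)$ and let $A(s)=\sqrt{P(s)}\,U(s)$, where the $U(s)\sim\CN(0,1)$ are jointly CSCG. Given $S_R=r$, the receiver uses the metric
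\begin{align}
  \exp\left(-|y-h(r)\,\bar x(r)|^2/\sigma(r)^2\right) \label{eq:metric}
\end{align}
where $\bar X(r)=\sum_s w(s,r)A(s)$. The GMI is averaged over $S_R$. Let $I_{\max}$ be its supremum over the correlations of the $U(s)$ and the receiver parameters $w,h,\sigma$. Let $I_{\rm conv}$ be the supremum when $U(s)=e^{j\phi(s)}U$ for a common $U$.

We use the following result from~\cite[Prop.~1]{Kramer23}; see also~\cite{LS02}. For a non-zero CSCG input $\bar X$ and a metric of the form~\eqref{eq:metric}, the GMI maximized over $h$ and $\sigma$ is
\begin{align}
  -\log\left(1-\frac{\left|\E{Y\bar X^*}\right|^2}{\E{|\bar X|^2}\E{|Y|^2}}\right). \label{eq:prop1}
\end{align}

Assume that $0<\E{|Y|^2|S_R}<\infty$ and define
\begin{align}
  \rho(s,r)=\frac{\E{Y\,U(s)^*\,1(S_T=s)\,|\,S_R=r}}{\sqrt{\E{|Y|^2\,|\,S_R=r}}}. \label{eq:rho}
\end{align}
These numbers do not depend on the correlations of the $U(s)$, and they vanish if $P(s)=0$. The Cauchy--Schwarz inequality gives $\sum_s|\rho(s,r)|\le1$. The expression~\eqref{eq:kramer} is
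\begin{align}
  \Iub=\E{-\log\left(1-\Big(\sum\nolimits_s|\rho(s,S_R)|\Big)^2\right)}. \label{eq:ub}
\end{align}
We assume throughout this section that $\Iub$ is finite.

\subsection{Maximum GMI}
For unit vectors $\ul v_s\in\mathbb C^d$, $s\in\set S_T$, define
\begin{align}
  \ul m(r)&=\sum\nolimits_s\rho(s,r)\,\ul v_s \label{eq:m}\\
  F_d&=\max_{\{\ul v_s\}}\;\E{-\log\left(1-\|\ul m(S_R)\|^2\right)}. \label{eq:F}
\end{align}
The vectors represent the adaptive symbol with $U(s)=\ul v_s^T\ul U$ and $\ul U\sim\CN(\ul 0,{\bf I})$.

\begin{theorem}\label{thm:gmi}
For finite $\set S_T$ and finite $\Iub$, we have $I_{\rm conv}=F_1$ and
\begin{align}
  I_{\max}=F_n\le\Iub,\quad n=\min\left(|\set S_R|,\left\lfloor\sqrt{|\set S_T|}\right\rfloor\right). \label{eq:n}
\end{align}
Moreover, $I_{\max}=\Iub$ if and only if there are real $\alpha(s)$ and $\beta(r)$ such that
\begin{align}
  \rho(s,r)=|\rho(s,r)|\,e^{j(\alpha(s)+\beta(r))} \label{eq:phase}
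\end{align}
for all $s$ and almost all $r$. In that case $I_{\rm conv}=I_{\max}$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:gmi}.
\end{proof}

\begin{remark}
A constant $S_R$ satisfies~\eqref{eq:phase}, which recovers~\cite[Lemma~3]{Kramer23}. For the channel~\eqref{eq:channel}, the condition also holds if $S_R=H$, $S_R=H\sqrt{P(S_T)}$, $S_T=H$, or $S_T$ is a function of $S_R$. By~\eqref{eq:n}, conventional codebooks maximize the GMI for every CSIR if $|\set S_T|\le3$.
\end{remark}

\begin{remark}
The bound $\Iub$ can be far from $I_{\max}$. Let $S_T,S_R$ be independent uniform bits, $H=(-1)^{S_TS_R}$ and $P(s)=P$. Then $\Iub=\log(1+P)$. However, we always have $\|\ul m(0)\|^2+\|\ul m(1)\|^2=P/(1+P)$. By convexity, $\ul v_0=\ul v_1$ is optimal and $I_{\max}=\frac12\log(1+P)$.
\end{remark}

\subsection{Loss of Conventional Codebooks}
Let $\ul\xi$ be uniform on the unit sphere of $\mathbb C^n$, and let $T=|\ul e^\dag\ul\xi|$ for a unit vector $\ul e$. For $n\ge2$, the density of $T^2$ is $(n-1)(1-u)^{n-2}$ on $[0,1]$. We thus have $\E{T^2}=1/n$ and
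\begin{align*}
  \mu_n:=\E{T}=\prod_{k=1}^{n-1}\frac{2k}{2k+1},\quad \E{\log T}=-\sum_{k=1}^{n-1}\frac1{2k}.
\end{align*}
Define
\begin{align}
  \kappa_n=n\mu_n^2,\qquad \delta_n=\log\mu_n-\E{\log T}.
\end{align}
By Wallis' product, the $\kappa_n=1,\frac89,\frac{64}{75},\dots$ decrease to $\pi/4$. The $\delta_n$ increase from zero to $\frac12[\gamma+\log(\pi/4)]$, which is less than 0.168 nat or 0.243 bit.

\begin{theorem}\label{thm:ratio}
For finite $\set S_T$, finite $\Iub$, and $n$ as in~\eqref{eq:n}, we have
\begin{align}
  I_{\rm conv}\ge\max\left(\kappa_nI_{\max},\;I_{\max}-\delta_n\right). \label{eq:ratio}
\end{align}
Conversely, for every positive integer $n$, the infimum of $I_{\rm conv}/I_{\max}$ over the channels~\eqref{eq:channel} with finite $\set S_T$ and $|\set S_R|=n$, and over the powers with $I_{\max}>0$, is $\kappa_n$.
\end{theorem}
\begin{proof}
Let the $\ul v_s\in\mathbb C^n$ attain $F_n$, and consider the random phases $z_s=\ul\xi^\dag\ul v_s/|\ul\xi^\dag\ul v_s|$. Negating the component of $\ul\xi$ orthogonal to $\ul v_s$ preserves $z_s$ and the law of $\ul\xi$. This gives Rietz's identity
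\begin{align}
  \E{z_s\,\ul\xi}=\mu_n\,\ul v_s. \label{eq:rietz}
\end{align}
Fix $r$ and write $\ul m(r)=x\,\ul e$, where $x\ge0$ and $\|\ul e\|=1$. Define $T=|\ul e^\dag\ul\xi|$ and $\Psi=|\sum_s\rho(s,r)z_s|$. By~\eqref{eq:rietz}, we have $\E{T\Psi}\ge\mu_nx$. Jensen's inequality for the probability measure with density $T/\mu_n$ now gives
\begin{align}
  \E{T\Psi^k}\ge\mu_nx^k,\quad k=1,2,\dots \label{eq:moments}
\end{align}
By the Cauchy--Schwarz inequality, $\E{\Psi^{2k}}\ge\kappa_nx^{2k}$. Dividing by $k$ and summing, we obtain
\begin{align}
  \E{-\log(1-\Psi^2)}\ge-\kappa_n\log(1-x^2). \label{eq:mult}
\end{align}
Next, Jensen's inequality and~\eqref{eq:moments} with $k=2$ give
\begin{align}
  \E{\log(1-\Psi^2)}&\le\log\E{T(1-\Psi^2)}-\E{\log T}\nonumber\\
  &\le\log(1-x^2)+\delta_n. \label{eq:add}
\end{align}
The $z_s$ do not depend on $r$, and each realization of them is feasible for $F_1$. Averaging~\eqref{eq:mult} and~\eqref{eq:add} over $S_R$ thus proves~\eqref{eq:ratio}. Appendix~\ref{app:sharp} proves the converse statement.
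\end{proof}

\section{Capacity of Fading Channels with AWGN}
\label{sec:cap}
The GMI of Sec.~\ref{sec:gmi} can stay bounded while the capacity grows in proportion to $\log P$, as the on-off fading examples of~\cite{Kramer23} show. We now compare conventional codebooks directly with the capacity~\eqref{eq:cap}. The CSIT alphabet need no longer be finite, and the competing adaptive symbols are arbitrary.

\subsection{Bounds at Every SNR}
Define
\begin{align}
  L(a)&=\E{\log(1+|W_a|^2)}-I(W_a;W_a+Z|S_R) \label{eq:L}\\
  L^*(P)&=\sup\nolimits_aL(a) \\
  \bar C(P)&=\sup\nolimits_a\E{\log(1+|W_a|^2)}
\end{align}
where the suprema are over the policies with $\E{|a(S_T)|^2}\le P$. The function $\bar C(P)$ is the capacity upper bound in~\cite[Lemma~6]{Kramer23}. We have
\begin{align*}
 \log\frac{1+|W_a|^2}{1+P}\le\log^+|H|^2+\log^+\frac{|a(S_T)|^2}{P}
\end{align*}
and $\log^+x\le x/e$, so that $\bar C(P)\le\log(1+P)+2/e$. Let $\Delta(P)$ be the positive solution of
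\begin{align}
  e^\Delta-1-\Delta=\bar C(P). \label{eq:Delta}
\end{align}
Then $\Delta\le\sqrt{2\bar C}$ and $\Delta=\log(1+\bar C+\Delta)$. Hence $\Delta(P)\le\log\log P+o(1)$ uniformly over all channels.

Lower bounds of the type~\eqref{eq:L} are classic; see~\cite{BPS98}. The next theorem adds a converse that covers all adaptive codewords.

\begin{theorem}\label{thm:all}
For every channel~\eqref{eq:channel} and every $P>0$, we have
\begin{align}
  L^*(P)\le R(P)\le C(P)\le L^*(P)+\Delta(P)+1/e.
\end{align}
\end{theorem}
\begin{proof}
Fix $a$ and let $i(t)=I(W_a;\sqrt tW_a+Z|S_R)$. For $Y=W_aU+Z$, conditioning on $W_a$ and the concavity in Lemma~\ref{lem:awgn} give the respective bounds
\begin{align*}
  h(Y|S_R)&\ge h(Z)+\E{\log(1+|W_a|^2)}\\
  h(Y|U,S_R)&=h(Z)+\E{i(|U|^2)}\le h(Z)+i(1).
\end{align*}
This proves the first inequality. The second holds because $aU$ is an adaptive symbol.

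Now consider any feasible $A$ and let $W=HA(S_T)$. Jensen's inequality given $(H,S_T)$ shows that $\ell=\E{\log(1+|W|^2)}$ is at most $\bar C(P)$. Lemma~\ref{lem:ent} with $c=1/(e^\Delta-1)$ gives
\begin{align*}
  h(Y)-h(Z)\le\ell+\Delta+c\,(\bar C+\Delta)-1=\ell+\Delta.
\end{align*}
Since $A$ is independent of the states, we obtain
\begin{align}
  I(A;Y|S_R)&\le\ell+\Delta-I(W;Y|A,S_R)\nonumber\\
  &=\E{L(A)}+\Delta. \label{eq:EL}
\end{align}
Write the power of a policy $a$ as $t(a)P$. If $t(a)>1$, divide $a$ by $\sqrt{t(a)}$. This reduces the first term of~\eqref{eq:L} by at most $\log t(a)$ and does not increase the mutual information. Thus $L(a)\le L^*(P)+\log^+t(a)$. Finally, $\E{\log^+t(A)}\le\E{t(A)}/e\le1/e$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:all} implies that $[C(P)-R(P)]/\log P\to0$. Conventional Gaussian codebooks thus achieve the capacity pre-log of every channel~\eqref{eq:channel}.
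\end{remark}

\subsection{Fading Number with Partial CSIT}
Suppose next that the fading remains continuously distributed given the CSIT and CSIR, in the sense that
\begin{align}
  h(H|S_T,S_R)>-\infty. \label{eq:regular}
\end{align}
An example is Rayleigh fading where $S_T$ and $S_R$ are observations of $H$ in independent Gaussian noise.

\begin{theorem}\label{thm:chi}
For a fixed channel~\eqref{eq:channel} satisfying~\eqref{eq:regular}, we have
\begin{align}
  C(P)=\log\log P+\chi+o(1)
\end{align}
as $P\to\infty$, where $\chi$ is the finite number
\begin{align}
  \chi=\sup_a\left\{\log\pi+\E{\log|W_a|^2}-h(W_a|S_R)\right\} \label{eq:chi}
\end{align}
and the supremum is over the policies with bounded $\log|a(\cdot)|$. Conventional codebooks~\eqref{eq:conv} with circularly-symmetric $U$ and uniform $\log|U|^2$ achieve $C(P)-o(1)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:chi}.
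\end{proof}

\begin{remark}
Without CSIT, \eqref{eq:chi} is the fading number of~\cite{LM03}. In particular, the capacity of Rayleigh fading without CSIT or CSIR is
\begin{align}
  C_0(P)=\log\log P-1-\gamma+o(1). \label{eq:C0}
\end{align}
With CSIT, one seeks the policy that minimizes the entropy of $(\log|W_a|^2,\arg W_a)$ given $S_R$. This is a multiplicative counterpart of the noise prediction in~\cite{EZ00}.
\end{remark}

\subsection{Worst-Case Gap of Gaussian Codebooks}
We return to arbitrary fading and determine the largest possible gap, including its constant term.

\begin{theorem}\label{thm:gap}
As $P\to\infty$, we have
\begin{align}
  \sup\,[C(P)-R(P)]=\log\log P-1-\gamma+o(1) \label{eq:gap}
\end{align}
where, for each $P$, the supremum is over all laws of $(H,S_T,S_R)$ with $\E{|H|^2}=1$.
\end{theorem}

The idea for the upper bound is to multiply a given adaptive symbol by an independent Gaussian $U$. For a receiver that knows the adaptive symbol, this is a conventional codebook. For a receiver that does not, $U$ acts as Rayleigh fading, so little information about the adaptive symbol gets through. Small values of $|U|$ cause a constant loss, which we remove by first amplifying the weak inputs.

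\begin{proof}
Write $\Lambda=\log\log P-1-\gamma$. Fix $t\ge1$, a channel, and a feasible $A$ with input $X=A(S_T)$. Define
\begin{align}
  B=\left\lceil\log^+\left(t|X|^2/P\right)\right\rceil,\quad X'=\sqrt{te^{-B}}\,X
\end{align}
and $p={\rm Pr}[B>0]$. We always have $|X'|^2\le P$, and $|X'|^2>P/e$ if $B>0$. Below, terms conditioned on an event of probability zero are omitted. Jensen's inequality gives
\begin{align}
  \E{B}\le p\,[1+\log(t/p)]. \label{eq:EB}
\end{align}
Given $B>0$, the cross-entropy with the distribution $2^{-k}$, $k\ge1$, is at most the mean of $B$. Therefore
\begin{align}
  \mathsf H(B)\le H_2(p)+\E{B}. \label{eq:HB}
\end{align}

Let $W'=HX'$ and $Y'=W'U+Z$, where $U\sim\CN(0,1)$ is independent of $A$, the states and $Z$. For each value of $A$, the variable $X'$ is a function of $S_T$ with power at most $P$. The chain rule thus gives
\begin{align}
  R(P)&\ge I(U;Y'|A,S_R)\nonumber\\
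  &\ge I(A;Y'|U,S_R)-I(A;Y'|S_R). \label{eq:chain}
\end{align}

\emph{First term.} For each value $b$ of $B$, define
\begin{align*}
  J_b(x)=I\big(A;\sqrt x\,HX+Z\,\big|\,S_R,B=b\big).
\end{align*}
This function is non-decreasing by data processing. It also equals $i_1(x)-i_2(x)$, where $i_1$ and $i_2$ are the functions of Lemma~\ref{lem:awgn} given $B=b$, with $W=HX$ and with $V=S_R$ and $V=(A,S_R)$, respectively. For $x\le1$, we thus have $J_b(1)-J_b(x)\le i_1(1)-i_1(x)\le\log(1/x)$. Hence $J_b(x)\ge J_b(1)-\log^+(1/x)$ for all $x>0$. Moreover,
\begin{align*}
  \E{\log^+\frac1{t|U|^2}}\le\int_0^{1/t}\log\frac1{tu}\,du=\frac1t.
\end{align*}
A receiver that knows $U$ can remove its phase, and so
\begin{align*}
  I(A;Y'|B,U,S_R)&=\E{J_B\big(te^{-B}|U|^2\big)}\\
  &\ge I(A;Y|B,S_R)-\E{B}-1/t.
\end{align*}
Add $I(A;B|U,S_R)=I(A;B|S_R)$ to both sides. The left-hand side becomes $I(A;Y',B|U,S_R)$, which exceeds $I(A;Y'|U,S_R)$ by at most $\mathsf H(B)$. We obtain
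\begin{align}
  I(A;Y'|U,S_R)\ge I(A;Y|S_R)-\mathsf H(B)-\E{B}-\frac1t. \label{eq:first}
\end{align}

\emph{Second term.} Let $D=\log(\pi e(1+|W'|^2))$. The symbol $A$ is independent of the states, and $Y'$ is CSCG given $A$ and the states. Therefore
\begin{align*}
  I(A;Y'|S_R)&\le I(A;Y'|H,S_T,S_R)\le h(Y'|H)-\E{D}\\
  &\le H_2(p)+h\big(Y'\,\big|\,H,1(B>0)\big)-\E{D}.
\end{align*}
Given $B>0$, we have $P/e<|X'|^2\le P$ and
\begin{align*}
  h(Y'|H,B>0)&\le\E{\log(\pi e(1+|H|^2P))\,\big|\,B>0}\\
  &\le1+\E{D\,|\,B>0}.
\end{align*}
Given $B=0$, the channel from $W'$ to $Y'$ is a Rayleigh fading channel with input power at most $P/(1-p)$. Thus
\begin{align*}
  h(Y'|H,B=0)-\E{D\,|\,B=0}&\le I(W';Y'|B=0)\\
  &\le C_0\big(P/(1-p)\big).
\end{align*}
We now apply~\eqref{eq:C0} and the bound
\begin{align*}
  (1-p)\log\log\frac P{1-p}\le(1-p)\log\log P+\frac1{e\log P}
\end{align*}
for $P>1$. The result is
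\begin{align}
  I(A;Y'|S_R)\le H_2(p)+p+(1-p)\Lambda+o(1) \label{eq:second}
\end{align}
where the $o(1)$ term depends only on $P$.

\emph{Upper bound.} Combining~\eqref{eq:EB}--\eqref{eq:second}, we have
\begin{align*}
  I(A;Y|S_R)-R(P)\le\Lambda+[\omega(p)-p\Lambda]+1/t+o(1)
\end{align*}
where $\omega(p)=2H_2(p)+3p+2p\log(t/p)$. By~\eqref{eq:penalty}, the right-hand side is at most $\Lambda+1/t+o(1)$, uniformly over the channel and $A$. Since $t$ is arbitrary, this proves the upper bound.

\emph{Lower bound.} Let $S_T$ and $S_R$ be constants, and let $H$ be uniform on the annulus $1-\epsilon\le|H|^2\le1+\epsilon$. Data processing and $\E{\log|U|^2}=-\gamma$ give
\begin{align*}
  R(P)\le I(U;HU)&=h(HU)-h(H)+\gamma\\
  &\le\log(\pi e)-h(H)+\gamma.
\end{align*}
Theorem~\ref{thm:chi} gives $\chi\ge\log\pi+\log(1-\epsilon)-h(H)$. Hence $C(P)-R(P)\ge\Lambda+\log(1-\epsilon)+o(1)$, and $\epsilon>0$ can be arbitrarily small.
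\end{proof}

\begin{remark}
The lower bound needs no side information and also follows from~\cite{LM03}. The new statement is that no CSIT, CSIR or fading law makes the gap asymptotically larger, even if the law depends on $P$. The proof uses only policies with $|a(s)|^2\le P$ for all $s$.
\end{remark}

\subsection{Example: Intermittent Rayleigh Fading}
Theorem~\ref{thm:chi} might suggest that a well-chosen law of $U$ always closes the gap. This fails without~\eqref{eq:regular}. Fix $0<\epsilon<1$ and let $S_T=S_R=S$ be binary with $P_S(1)=\epsilon$. Let $H=1$ if $S=1$, and let $H\sim\CN(0,1)$ if $S=0$.

\begin{proposition}\label{prop:any}
For this channel, every conventional codebook~\eqref{eq:conv} with $\E{|X|^2}\le P$ and any law of $U$ satisfies
\begin{align}
  C(P)-I(U;Y|S)\ge(1-\epsilon)\log\log P-O(1)
\end{align}
as $P\to\infty$, where the implied constant depends only on $\epsilon$.
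\end{proposition}
\begin{proof}
Choosing $A(0)$ and $A(1)$ independently gives $C(P)\ge\epsilon\log(1+P)+(1-\epsilon)C_0(P)$. For a conventional codebook, normalize $\E{|U|^2}=1$ so that $|a(s)|^2\le Q:=P/\min(\epsilon,1-\epsilon)$. By data processing, replacing both $a(s)$ by $\sqrt Q$ cannot reduce the rate. Let $\ell=\E{\log(1+Q|U|^2)}$. We then have $\E{|Y|^2|U,S}=1+Q|U|^2$ and
\begin{align*}
  h(Y|U,S)=\log(\pi e)+(1-\epsilon)\ell.
\end{align*}
As in~\cite{LM03}, consider the cross-entropy with the density
\begin{align*}
  \frac{|y|^{2(\epsilon-1)}\,e^{-|y|^2/(1+Q)}}{\pi\,\Gamma(\epsilon)\,(1+Q)^\epsilon}.
\end{align*}
Since $\E{\log|Y|^2}\le\ell$, we obtain
\begin{align*}
  h(Y|S)\le\log(\pi e\,\Gamma(\epsilon))+\epsilon\log(1+Q)+(1-\epsilon)\ell.
\end{align*}
Thus $I(U;Y|S)\le\epsilon\log(1+Q)+\log\Gamma(\epsilon)$, and the claim follows by~\eqref{eq:C0}.
\end{proof}

Together with Theorem~\ref{thm:gap}, this shows that the worst-case gap of the best conventional codebook is $(1+o(1))\log\log P$.

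\section{Conclusions}
\label{sec:concl}
Conventional codebooks need not maximize the GMI when there is CSIR. For finite CSIT alphabets, however, they keep at least a fraction $\pi/4$ of the maximum over jointly Gaussian adaptive symbols, and this constant is sharp. For scalar fading channels with AWGN, conventional Gaussian codebooks have a worst-case gap to capacity of $\log\log P-1-\gamma+o(1)$. Log-uniform codebooks close the gap at high SNR if the fading has finite differential entropy given the CSIT and CSIR.

Several problems remain open. We do not know whether the additive constants $\delta_n$ are sharp, and we have only the leading term of the worst-case gap for non-Gaussian conventional codebooks. It would also be useful to extend the bounds to multi-antenna channels and to in-block feedback.

\appendices
\section{Proof of Theorem~\ref{thm:gmi}}
\label{app:gmi}
Any jointly CSCG $U(s)$ with unit variances can be written as $U(s)=\ul v_s^T\ul U$ with unit vectors $\ul v_s$ and $\ul U\sim\CN(\ul 0,{\bf I})$. The receiver can choose $\bar X(r)=\ul b^T\ul U$ for any $\ul b$ in the span of the $\ul v_s$ with $P(s)>0$. Gaussian regression gives
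\begin{align*}
  \E{\bar X(r)^*\,\big|\,U(s)}=\ul b^\dag\ul v_s\,U(s)^*.
\end{align*}
Given $S_T=s$ and $S_R=r$, the output depends on $\ul U$ only through $U(s)$. Summing over $s$, we have
\begin{align*}
  \E{Y\bar X(r)^*\,\big|\,S_R=r}=\sqrt{\E{|Y|^2\,|\,S_R=r}}\;\ul b^\dag\ul m(r).
\end{align*}
By~\eqref{eq:prop1}, the GMI given $S_R=r$ is $-\log(1-|\ul b^\dag\ul m(r)|^2/\|\ul b\|^2)$. It is zero if $\ul m(r)=\ul 0$. Otherwise it is maximized by $\ul b=\ul m(r)$, which lies in the permitted span. Thus $I_{\rm conv}=F_1$ and $I_{\max}=\sup_dF_d$, where $F_d$ is non-decreasing in $d$.

The triangle inequality bounds the integrand of~\eqref{eq:F} by that of~\eqref{eq:ub}, also for vectors with $\|\ul v_s\|\le1$. Hence $F_d\le\Iub$. By dominated convergence, the objective is continuous and the maximum in~\eqref{eq:F} is attained.

We next bound the dimension. The number $\|\ul m(r)\|^2$ is linear in the Gram matrix ${\bf K}=[\ul v_s^\dag\ul v_{s'}]$. The objective is thus convex on the compact set of correlation matrices, and an extreme point is optimal. The following rank argument is standard; see~\cite{LT94}. Write ${\bf K}={\bf V}^\dag{\bf V}$, where $\bf V$ has $d$ rows, rank $d$, and columns $\ul v_s$. The Hermitian $d\times d$ matrices have real dimension $d^2$. So if $d^2>|\set S_T|$, then some non-zero Hermitian $\bf D$ has $\ul v_s^\dag{\bf D}\,\ul v_s=0$ for all $s$. For small $\epsilon>0$, the matrices ${\bf V}^\dag({\bf I}\pm\epsilon{\bf D}){\bf V}$ are distinct correlation matrices with average $\bf K$. An extreme point therefore has $d^2\le|\set S_T|$.

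If $\set S_R$ is finite, project optimal vectors $\ul v_s$ onto the span of the $\ul m(r)$. This preserves every $\ul m(r)$, and the projections may be regarded as points of the unit ball of $\mathbb C^{|\set S_R|}$. The objective is convex in the vectors, so its maximum over the product of these balls is attained by unit vectors. This proves~\eqref{eq:n}.

Finally, if~\eqref{eq:phase} holds, then the scalars $v_s=e^{-j\alpha(s)}$ attain $\Iub$. Conversely, suppose $F_n=\Iub$. For optimal vectors, the triangle inequality is then tight for almost all $r$. There are thus unit vectors $\ul e_r$ with $\rho(s,r)\ul v_s=|\rho(s,r)|\,\ul e_r$ for all $s$. Choose $\ul g$ with $\ul g^\dag\ul v_s\ne0$ for all $s$. Then~\eqref{eq:phase} holds with $\alpha(s)=-\arg(\ul g^\dag\ul v_s)$ and $\beta(r)=\arg(\ul g^\dag\ul e_r)$.

\section{Sharpness of $\kappa_n$}
\label{app:sharp}
The infimum in Theorem~\ref{thm:ratio} is at least $\kappa_n$ by~\eqref{eq:ratio} and the monotonicity of these constants. For the other direction, we turn the spherical example in~\cite{BBT} into a channel.

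Let $\ul\xi$ be uniform on the unit sphere of $\mathbb C^n$, and let $S_R$ be independent and uniform on $\{1,\dots,n\}$. Let $\set S_T$ be a finite $\epsilon$-net of the sphere, and let $S_T$ be its nearest point to $\ul\xi$. Choose $H=\sqrt n\,\xi_{S_R}^*$ and $P(s)=P$. We have $\E{|Y|^2|S_R}=1+P$ and
\begin{align*}
  \ul m(r)=\sqrt{\frac{nP}{1+P}}\;\E{\xi_r^*\,\ul v_{S_T}}.
\end{align*}
In particular, $\|\ul m(r)\|^2\le P/(1+P)$. Let $\Phi$ be the squared Frobenius norm of the matrix ${\rm E}[\ul v_{S_T}\ul\xi^\dag]$, so that $\E{\|\ul m(S_R)\|^2}=P\Phi/(1+P)$. Since $x\le-\log(1-x)\le x/(1-x)$, the objective in~\eqref{eq:F} lies between $P\Phi/(1+P)$ and $P\Phi$.

If $\ul v_s$ is the net point $s$ itself, then the trace of the matrix has absolute value at least $1-\epsilon$. Hence $\Phi\ge(1-\epsilon)^2/n$. For scalars with $|v_s|=1$, we instead have
\begin{align*}
  \sqrt\Phi=\max_{\|\ul e\|=1}\left|\E{v_{S_T}\,\ul\xi^\dag\ul e}\right|\le\mu_n.
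\end{align*}
Therefore $I_{\rm conv}/I_{\max}\le(1+P)\kappa_n/(1-\epsilon)^2$. Now let $P$ and $\epsilon$ tend to zero.

\section{Proof of Theorem~\ref{thm:chi}}
\label{app:chi}
The cross-entropy of $H$ with the density proportional to $|x|^{-1}e^{-|x|^2}$ on $\mathbb C$ is at least $h(H)>-\infty$. Together with $\E{|H|^2}=1$, this shows that $\eta:=\E{\big|\log|H|^2\big|}$ is finite.

Let $\chi(a)$ be the expression in braces in~\eqref{eq:chi}. We have
\begin{align*}
  h(W_a|S_R)\ge h(H|S_T,S_R)+\E{\log|a(S_T)|^2}
\end{align*}
so that $\chi(a)\le\log\pi+\eta-h(H|S_T,S_R)$. Also, $\chi(a)>-\infty$ because $W_a$ has finite variance. Thus $\chi$ is finite.

\subsection{Achievability}
Fix $a$ and let $K=\log(P/\E{|a(S_T)|^2})$, where $P$ is large. Let $U$ be circularly symmetric with $\log|U|^2$ uniform on $[\log K,K]$. The power constraint is met. Conditioning on $(W_a,Z)$ and using~\eqref{eq:polar} with equality, we have
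\begin{align*}
  h(Y|S_R)&\ge\E{\log|W_a|^2}+h(U)\\
  h(U)&=\log\pi+\E{\log|U|^2}+\log(K-\log K).
\end{align*}
Since $|U|^2\ge K$, we also have
\begin{align*}
  h(Y|U,S_R)\le\E{\log|U|^2}+h\big(W_a+Z/\sqrt K\,\big|\,S_R\big).
\end{align*}
For a complex $V$ with finite variance, one may write
\begin{align*}
  h(V|S_R)=\log\pi+\E{|V|^2}-D(P_{V,S_R}\|P_Z\times P_{S_R}).
\end{align*}
Divergence is lower semi-continuous under weak convergence. Hence $h(W_a+Z/\sqrt K\,|S_R)\le h(W_a|S_R)+o(1)$, and
\begin{align*}
  I(U;Y|S_R)\ge\log\log P+\chi(a)-o(1).
\end{align*}
It remains to choose $\chi(a)$ arbitrarily close to $\chi$.

\subsection{Converse}
Consider any feasible $A$, and let $P$ be large enough that $Q:=P(\log P)^2\ge e$. Set $B=0$ and $X'=X$ if $1\le|X|^2\le Q$, and set $B=1$ and $X'=1$ otherwise. Let $p={\rm Pr}[B=1]$ and $W'=HX'$. Given $B=0$, we have $Y=W'+Z$. Revealing $B$ and applying data processing on this event gives
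\begin{align}
  &I(A;Y|S_R)\le I(A;W',B|S_R)+p\,I(A;Y|S_R,B=1)\nonumber\\
  &\le I(A;W'|S_R)+H_2(p)+p\,[h(Y|B=1)-h(Z)]. \label{eq:c1}
\end{align}

We bound the last term by Lemma~\ref{lem:ent}. On the event $B=1$, either $|X|^2<1$ or $|X|^2>Q$, and $(\log x)/x$ decreases for $x\ge e$. On this event we therefore have
\begin{align*}
  \log(1+|HX|^2)\le\log(1+|H|^2)+|X|^2\,\frac{\log Q}Q.
\end{align*}
By Jensen's inequality, the last term of~\eqref{eq:c1} is at most
\begin{align}
  p+2p\log(1+1/p)+2P(\log Q)/Q \label{eq:c2}
\end{align}
and $P(\log Q)/Q\to0$.

For each value of $A$, the map from $S_T$ to $X'$ is a policy permitted in~\eqref{eq:chi}. Hence
\begin{align*}
  h(W'|A,S_R)\ge\log\pi+\E{\log|W'|^2}-\chi.
\end{align*}
With $V=\log|W'|^2$, the bound~\eqref{eq:polar} now gives
\begin{align}
  I(A;W'|S_R)\le\chi+h(V)\le\chi+H_2(p)+h(V|B). \label{eq:c3}
\end{align}
Given $B=0$, apply~\eqref{eq:box} with $K=\log Q$ and $\lambda=\sqrt{\log Q}$. Given $B=1$, apply it with $K=0$ and $\lambda=1/\sqrt p$. In both cases $d_K(V)\le\big|\log|H|^2\big|$, and we obtain
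\begin{align}
  h(V|B)&\le(1-p)\log\left(\log Q+2\sqrt{\log Q}\right)+\frac\eta{\sqrt{\log Q}}\nonumber\\
  &\quad+p\log(2/\sqrt p)+\eta\sqrt p. \label{eq:c4}
\end{align}
Combining~\eqref{eq:c1}--\eqref{eq:c4}, we have
\begin{align*}
  I(A;Y|S_R)\le\chi+(1-p)\log\log P+\omega(p)+o(1)
\end{align*}
where the $o(1)$ term does not depend on $A$, and
\begin{align*}
  \omega(p)&=2H_2(p)+p+2p\log(1+1/p)\\
  &\quad+p\log(2/\sqrt p)+\eta\sqrt p.
\end{align*}
The converse follows by~\eqref{eq:penalty}.

\end{document}
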